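\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,lmodern,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\clr}{c_{\textsc{lr}}}
\newcommand{\tr}{\operatorname{tr}}
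\newcommand{\eps}{\varepsilon}

\title[A short proof of ballistic universality for SGD]{A short proof of universality for the ballistic limit of high-dimensional stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online stochastic gradient descent for losses that see the data through finitely many linear projections. Gheissari and Jagannath proved that, when the data is a mixture of product measures and the initialization and ground truth are delocalized, the summary statistics converge in high dimensions to the same ordinary differential equation (ODE) as for Gaussian data. We give a short, self-contained proof of their theorem. We add the sum of the fourth powers of the weights to the squared error with which the summary statistics satisfy the ODE, and show that the result, slightly shifted and discounted, is a supermartingale. One maximal inequality then yields both delocalization and the limiting equation. The proof uses fewer moments than the original, and it allows the entries of the initialization and ground truth to vanish arbitrarily slowly.
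\end{abstract}

\maketitle

\section{Introduction}

In many high-dimensional learning problems, the progress of stochastic gradient descent (SGD) is described by a few inner products between the trained vectors and the vectors that define the task. For isotropic Gaussian data, these \emph{summary statistics} asymptotically solve a closed ODE, called the \emph{ballistic limit}. Such equations were derived in statistical physics, for instance by Saad and Solla~\cite{SS95}, and were later made rigorous; see~\cite{Goldt19} and the general theory of~\cite{BGJ22}.

The equations close because the Gaussian law is rotation invariant. Non-Gaussian inputs could be handled for particular algorithms, such as online regression and subspace estimation~\cite{WML17,WEL18}, and it was predicted in~\cite{Goldt20,Goldt22} that the Gaussian equations remain valid far more generally. Gheissari and Jagannath~\cite[Theorem~1.3]{GJ} confirmed this for mixtures of product measures and for the broad class of losses that they call projective.

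The difficulty is that a projection of a product measure is nearly Gaussian only when its direction is spread over many coordinates, and here the directions are chosen by the algorithm. The proof in~\cite{GJ} has three stages. The limit for Gaussian data is first deduced from~\cite{BGJ22}. Next, every coordinate of the non-Gaussian iterate is shown to stay below $d^{-3/8}$, using a refined central limit theorem for its drift, tenth moment martingale estimates and a union bound. Finally, the Gaussian and non-Gaussian trajectories are compared.

\subsubsection*{Our contributions}
This paper gives a shorter route to that theorem.
\begin{itemize}
\item (Proof) A single supermartingale, built from two one-step estimates, takes the place of the three stages; see Theorem~\ref{thm:maximal}. Only textbook results are quoted.
\item (Hypotheses) In Theorem~\ref{thm:main}, the entries of the initialization and ground truth need only be $o(1)$, instead of at most $d^{-1/2+\zeta}$ with $\zeta<1/8$. For gradients growing with degree $q$, the noise needs $4q+4$ moments, instead of $\max\{20q+4,q^2+4\}$.
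\end{itemize}

\subsection{Setting}
We use the model of~\cite{GJ}, and write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A sample consists of a class $J\in[k]$, with $\PP(J=j)=p_j$, and a feature vector
\[
X=\mu^J+Y\in\R^d .
\]
Here $\bmu=(\mu^1,\dots,\mu^k)$ are the class means, and $Y$ is independent of $J$ and has i.i.d.\ entries with a law $\nu$ of mean zero and variance one. The parameter is $\Theta=(\btheta,w)\in\R^{d\times k_1}\times\R^{k_2}$. The loss is \emph{projective}, that is,
\[
L(\Theta;X,J)=\psi(\btheta^\top X,w;y(J))+\Lambda|\btheta|^2 ,
\]
where $y(J)$ is a label, $\Lambda\ge0$, and $\psi$ is continuously differentiable in its first two arguments. Given i.i.d.\ samples $(X^\ell,J^\ell)$, online SGD with step-size $\delta>0$ is
\[
\Theta_\ell=\Theta_{\ell-1}-\delta\nabla_\Theta L(\Theta_{\ell-1};X^\ell,J^\ell).
\]
To include regression problems, we allow some columns of $\btheta$ to be ground truth vectors, which are never updated. We let $d\to\infty$ with $d\delta\to\clr\in[0,\infty)$, and with $k,k_1,k_2,(p_j),\nu,\psi,\Lambda$ fixed.

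It is convenient to treat all of the $d$-dimensional vectors alike. Set $m=k_1+k$ and
\[
W=(\btheta,\bmu)\in\R^{d\times m},\qquad \bG=W^\top W,\qquad \bu(\Theta)=(\bG,w).
\]
The summary statistics $\bu$ take values in the closed convex set $\cS$ of pairs $(\bG,w)$ with $\bG$ positive semidefinite. Let $(\bu^d_t)_{t\ge0}$ be the piecewise linear path with $\bu^d_{\ell\delta}=\bu(\Theta_\ell)$.

Let $P$ be the diagonal $m\times m$ matrix with $P_{aa}=1$ if column $a$ of $W$ is trained, and $P_{aa}=0$ otherwise. For $z\in\R^m$, put
\[
g_j(z,w)=P\,\nabla_z\psi(z_1,\dots,z_{k_1},w;y(j)),\qquad
f_j(z,w)=\nabla_w\psi(z_1,\dots,z_{k_1},w;y(j)).
\]
With $Z=W^\top X$, a step of SGD sends $(W,w)$ to $(W',w')$, where
\begin{equation}\label{eq:step}
W'=W-\delta\Gamma,\qquad \Gamma=X\,g_J(Z,w)^\top+2\Lambda WP,\qquad w'=w-\delta f_J(Z,w).
\end{equation}

\subsection{Universality of the ballistic limit}
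For a $C^3$ function $F$ on $\R^m$, possibly vector valued, let
\[
\|F\|_{\cF_q}=\max_{0\le n\le3}\,\sup_{z}\frac{|\nabla^nF(z)|}{1+|z|^q}.
\]

\begin{assumption}\label{ass:main}
For some $q\ge1$, the law $\nu$ has a finite absolute moment of order $4q+4$, and for all $j\in[k]$ and $R>0$,
\[
\sup_{|w|\le R}\big(\|g_j(\cdot,w)\|_{\cF_q}+\|f_j(\cdot,w)\|_{\cF_q}\big)<\infty .
\]
\end{assumption}

\begin{defn}\label{def:deloc}
A sequence of matrices $W\in\R^{d\times m}$, with rows $v_1,\dots,v_d\in\R^m$, is \emph{delocalized} if $\max_i|v_i|\to0$ as $d\to\infty$.
\end{defn}

The limiting equation is
\begin{equation}\label{eq:ode}
\bu_t=\bu_0+\int_0^t\bh(\bu_s)\,ds,\qquad \bu_t\in\cS,
\end{equation}
where $\bh$ is the Gaussian integral~\eqref{eq:h} below, in which $\nu$ does not appear. We say that \emph{uniqueness holds} from $\bu_0$ if any two solutions agree for as long as both are defined. By Lemma~\ref{lem:regularity}, this is automatic if for each $R$ there is a $K$ such that
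\begin{equation}\label{eq:lip}
|g_j(z,w)-g_j(z,\tilde w)|+|f_j(z,w)-f_j(z,\tilde w)|\le K(1+|z|^K)\,|w-\tilde w|
\end{equation}
for all $j,z$ and $|w|,|\tilde w|\le R$. In particular, it is automatic for losses with three derivatives of polynomial growth, which are those considered in~\cite{GJ}.

\begin{thm}[Universal ballistic limit]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, that $d\delta\to\clr\in[0,\infty)$, that $W_0=(\btheta_0,\bmu)$ is delocalized, and that $\bu^d_0\to\bu_0$. Suppose that~\eqref{eq:lip} holds, or just that uniqueness holds from $\bu_0$. Then~\eqref{eq:ode} has a solution on an interval $[0,T_*)$, with $T_*=\infty$ unless the solution blows up at $T_*$, and for every $T<T_*$,
\[
\sup_{t\le T}|\bu^d_t-\bu_t|\longrightarrow0\qquad\text{in probability}.
\]
Thus $\bu^d\to\bu$ in $C[0,\infty)$ whenever the solution exists for all time.

The last conclusion holds in law for a random $\Theta_0$ independent of the data, provided that $\max_i|v_i|\to0$ in probability at time zero, and that $\bu_0^d$ converges in law to a point from which the solution is almost surely unique and global.
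\end{thm}

\subsubsection{Proof outline}
We follow two quantities along the trajectory. The first measures localization, and the second measures the failure of the summary statistics to satisfy~\eqref{eq:ode}:
\begin{equation}\label{eq:QD}
Q(W)=\sum_{i=1}^d|v_i|^4,\qquad\qquad
D_\ell=\bu^d_{\ell\delta}-\bu^d_0-\delta\sum_{n=0}^{\ell-1}\bh(\bu^d_{n\delta}).
\end{equation}
The noise entry $Y_i$ enters the loss only through $Y_iv_i$. Hence the mean displacement of the row $v_i$ in one step is $O(\delta|v_i|)$, \emph{whether or not $W$ is delocalized}, and $Q$ grows at most at a bounded exponential rate. By Lindeberg's argument, the mean increment of $D$ is $O(\delta\sqrt Q)+o(\delta)$. So $Q+|D|^2$ also grows at most at a bounded exponential rate, up to negligible terms. It starts at $o(1)$, and therefore stays $o(1)$.

Section~\ref{sec:drift} defines $\bh$, and Section~\ref{sec:projections} proves the two estimates on product measures just used. Section~\ref{sec:supermartingale} constructs the supermartingale, and Section~\ref{sec:conclusion} passes to the limit.

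\subsubsection{Relation to the original statement}
Theorem~\ref{thm:main} contains~\cite[Theorem~1.3]{GJ}, whose moment and delocalization hypotheses imply ours. That statement presupposes a well-defined solution on $[0,\infty)$. We have made this explicit because it does not follow from Assumption~\ref{ass:main} alone. Indeed, if $\psi$ depends only on a scalar $w$, then SGD is Euler's scheme for $\dot w=-\psi'(w)$. For $\psi=-w^3/3$ and $w_0=1$, the solution blows up at time one. For $\psi=-|w|^{3/2}$ and $w_0=(-1)^d/d$, the scheme has the two limit points $\pm(3t/4)^2$. We do not revisit the other results of~\cite{GJ}, on longer timescales and on diffusive limits.

\subsubsection{Relation to earlier arguments}
The plan of combining delocalization with Lindeberg replacement is that of~\cite{GJ}. Lemmas~\ref{lem:regularity} and~\ref{lem:projections}(b) below are standard, and have counterparts in~\cite[Lemmas~2.8 and~3.1]{GJ}; we prove both. Sums of fourth powers serve as a measure of incoherence in the work of Wang, Eldar and Lu~\cite{WEL18} on subspace estimation. Wang, Hu and Lu~\cite{WHL19} propagate fourth moments of the weights by a one-step recursion, like that of Lemma~\ref{lem:Q}, in a model of adversarial training. For single-index models, Bruna, Pillaud-Vivien and Zweig~\cite{BPZ23} bound the Gaussian approximation error by $\ell^4$ norms. For spherical SGD on a single neuron, Young~\cite[Lemma~4]{Young26} bounds the drift of one weight by expanding in the corresponding input, as we do in Lemma~\ref{lem:projections}(a), and then controls each weight by Freedman's inequality.

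What we add is that, for every projective model, these ingredients close up into one inequality for $Q+|D|^2$, valid at localized and delocalized points alike. As a result we need no exit time from a delocalized set, no union bound over coordinates, no central limit theorem for the drift of a coordinate, and no auxiliary SGD with Gaussian data. Nor do we need the limit theorem of~\cite{BGJ22} or its localizability conditions.

\subsection{Examples}
In multi-class logistic regression, the gradient of $\psi$ is bounded together with its derivatives. We may take $q=1$, so eight moments of $\nu$ suffice, where~\cite{GJ} asks for twenty-four. Smooth phase retrieval has $\psi=(z_1^2-z_2^2)^2$ with the second column untrained. Here $q=3$, and sixteen moments suffice. Neither model has a parameter $w$, so~\eqref{eq:lip} is vacuous.

\section{The Gaussian drift}\label{sec:drift}

In this section we define $\bh$ and check its regularity. For $\bu=(\bG,w)\in\cS$ and $z\in\R^m$, let
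\begin{equation}\label{eq:H}
H_j(z,\bu)=\Big(\clr\,g_jg_j^\top-zg_j^\top-g_jz^\top-2\Lambda(\bG P+P\bG),\ -f_j\Big),
\end{equation}
with $g_j$ and $f_j$ evaluated at $(z,w)$. Let $b_j=\bG e_{k_1+j}$, so that $b_j=W^\top\mu^j$ when $\bG=W^\top W$. Writing $N_\bG$ for a vector with law $\cN(0,\bG)$, we set
\begin{equation}\label{eq:h}
\bh(\bu)=\sum_{j=1}^kp_j\,\E\,H_j(b_j+N_\bG,\bu).
\end{equation}
This is the drift of~\cite{GJ} in matrix form.\footnote{In the December 2025 version of~\cite[(2.2)]{GJ}, the $\theta\theta$ block is printed with coefficients $-\clr$ and $-2\Lambda$, where~\eqref{eq:H} has $+\clr$ and $-4\Lambda$. These are misprints: the generator used in the proof there gives~\eqref{eq:H}. As a check, if $\psi=0$ then $|\btheta_\ell|^2=(1-2\Lambda\delta)^{2\ell}|\btheta_0|^2$. If $\psi=z_1$, $\bmu=0$ and $\Lambda=0$, then $\btheta_\ell$ is a centered random walk, whose mean squared norm increases.}
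Since $q\ge1$, Assumption~\ref{ass:main} and the product rule give, for every $R$,
\begin{equation}\label{eq:Hbound}
\sup_{|\bu|\le R}\Big(\|H_j(b_j+\cdot\,,\bu)\|_{\cF_{2q}}+\|g_j(b_j+\cdot\,,w)\|_{\cF_{2q}}\Big)<\infty .
\end{equation}

\begin{lem}\label{lem:regularity}
Under Assumption~\ref{ass:main}, $\bh$ is continuous on $\cS$. If~\eqref{eq:lip} also holds, then $\bh$ is Lipschitz on bounded subsets of $\cS$, and uniqueness holds from every initial point.
\end{lem}

\begin{proof}
Continuity follows by dominated convergence, on taking $N_\bG=\bG^{1/2}N_I$. For the Lipschitz bound, note that $\bu$ enters~\eqref{eq:h} through $b_j$, through the second argument of $H_j$, and through the covariance. Under~\eqref{eq:lip}, $H_j$ is locally Lipschitz in both arguments, with a constant growing polynomially in $|z|$. This takes care of the first two. For the third, let $N^s=\sqrt s\,N_\bG+\sqrt{1-s}\,N_{\tilde\bG}$, with independent summands. If $\|F\|_{\cF_{2q}}<\infty$, then Gaussian integration by parts, which is valid for singular covariances too, gives
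\[
\E F(N_\bG)-\E F(N_{\tilde\bG})=\int_0^1\frac{d}{ds}\E F(N^s)\,ds
=\frac12\sum_{a,b}(\bG-\tilde\bG)_{ab}\int_0^1\E\,\partial_{ab}F(N^s)\,ds .
\]
For $F=H_j(b_j+\cdot\,,\bu)$ this is $O(|\bG-\tilde\bG|)$ on bounded sets, by~\eqref{eq:Hbound}. Uniqueness now follows from Gronwall's inequality.
\end{proof}

\section{Two estimates for low-dimensional projections}\label{sec:projections}

From now on Assumption~\ref{ass:main} is in force, and $\kappa=4q+4$. The letter $C$ denotes constants that may depend on a radius $R$, on the fixed data of the model and on $\sup_d d\delta$, but not on $d$ or on the point in parameter space. In this section we fix any $W$ with $|\bG|\le R$. Its rows satisfy
\[
\sum_i|v_i|^2=\tr\bG\le C .
\]

We use the Marcinkiewicz--Zygmund inequality~\cite[Section~10.3]{CT97} in the following form: for $r\ge2$ and independent centered random vectors $\xi_i$ in $\R^m$,
\begin{equation}\label{eq:MZ}
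\Big\|\sum_i\xi_i\Big\|_{L^r}^2\le C_{r,m}\sum_i\|\xi_i\|_{L^r}^2 .
\end{equation}
In particular, if $\eta_1,\dots,\eta_d$ are independent, and each is zero, standard Gaussian, or of law $\nu$, then
\begin{equation}\label{eq:sums}
\Big\|\sum_i\eta_iv_i\Big\|_{L^\kappa}\le C .
\end{equation}

\begin{lem}\label{lem:projections}
If $|\bG|\le R$ and $\|F\|_{\cF_{2q}}\le1$, then
\begin{enumerate}
\item[(a)] $|\E[Y_iF(W^\top Y)]|\le C|v_i|$ for every $i\in[d]$;
\item[(b)] $|\E F(W^\top Y)-\E F(N_\bG)|\le C\sqrt{Q(W)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S$ be a sum as in~\eqref{eq:sums}, and let $\eta$ be independent of $S$ and either standard Gaussian or of law $\nu$. On the segment from $S$ to $S+\eta v_i$, the derivatives of $F$ of order at most three are bounded by $M=C(1+|S|^{2q}+|\eta|^{2q})$. Since $2q+3\le\kappa$,
\begin{equation}\label{eq:remainder}
\E[M\eta^2]+\E[M|\eta|^3]\le C .
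\end{equation}

For (a), take $S=W^\top Y-Y_iv_i$ and $\eta=Y_i$. By independence $\E[Y_iF(S)]=0$, so
\[
|\E[Y_iF(W^\top Y)]|=\big|\E\big[Y_i\big(F(S+Y_iv_i)-F(S)\big)\big]\big|\le|v_i|\,\E[MY_i^2]\le C|v_i| .
\]

For (b), let $\bar Y\sim\cN(0,I_d)$ be independent of $Y$, so that $W^\top\bar Y$ has the law of $N_\bG$. With $S_i=\sum_{n<i}\bar Y_nv_n+\sum_{n>i}Y_nv_n$, we have
\[
\E F(W^\top Y)-\E F(W^\top\bar Y)=\sum_i\E\big[F(S_i+Y_iv_i)-F(S_i+\bar Y_iv_i)\big].
\]
Expand both terms to second order about $S_i$. The Taylor polynomials have equal expectations, because $Y_i$ and $\bar Y_i$ are independent of $S_i$ and share their first two moments. By~\eqref{eq:remainder}, the remainders contribute at most $C|v_i|^3$. Finally, $\sum_i|v_i|^3\le(\tr\bG)^{1/2}Q(W)^{1/2}$ by Cauchy--Schwarz.
\end{proof}

\section{SGD stays delocalized and follows the Gaussian drift}\label{sec:supermartingale}

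Recall $Q$ and $D_\ell$ from~\eqref{eq:QD}, and write $Q_\ell=Q(W_\ell)$. Let
\[
\rho=\sqrt\delta+|d\delta-\clr|,\qquad\qquad
\tau=\lceil T/\delta\rceil\wedge\min\{\ell:|\bu(\Theta_\ell)|>R\}.
\]
Since $\rho\to0$, we may assume that $\rho\le1$. The goal of this section is the following bound.

\begin{thm}\label{thm:maximal}
For every $R>0$ there is a $C$ such that, for all $T,\eps>0$ and every deterministic initialization,
\[
\PP\Big(\max_{\ell\le\tau}\big(Q_\ell+|D_\ell|^2\big)\ge\eps\Big)\le e^{C(T+1)}\,\frac{Q_0+\rho^2}{\eps}.
\]
\end{thm}

\subsection{One step of SGD}
Fix any $(W,w)$ with $|\bu|\le R$, and perform the step~\eqref{eq:step}. Write $\bu'$ for the new summary statistics, and $g=g_J(Z,w)$. We have $Z=b_J+W^\top Y$. Also $|\mu_i^J|\le|v_i|\le C$, because the means are columns of $W$. Hence~\eqref{eq:sums} and the growth of $g_j$ give
\begin{equation}\label{eq:moments}
\|Z\|_{L^\kappa}+\max_i\|X_i\|_{L^\kappa}+\|g\|_{L^{\kappa/q}}\le C,
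\qquad\text{where}\qquad \frac1\kappa+\frac q\kappa=\frac14 .
\end{equation}

\begin{lem}\label{lem:Q}
If $|\bu|\le R$, then $\E\,Q(W')\le(1+C\delta)\,Q(W)+C\delta^2$.
\end{lem}

\begin{proof}
The $i$th row of $W'$ is $v_i-\delta\gamma_i$, where $\gamma_i=X_ig+2\Lambda Pv_i$. By~\eqref{eq:moments} and H\"older's inequality, $\E|\gamma_i|^4\le C$. Applying Lemma~\ref{lem:projections}(a) conditionally on $J$, as~\eqref{eq:Hbound} permits, we get
\[
|\E\gamma_i|\le|\E[\mu_i^Jg]|+|\E[Y_ig]|+2\Lambda|v_i|\le C|v_i| .
\]
Squaring the identity $|x-y|^2=|x|^2-2\langle x,y\rangle+|y|^2$ shows that
\[
|x-y|^4\le|x|^4-4|x|^2\langle x,y\rangle+10|x|^2|y|^2+2|y|^4 .
\]
Therefore
\[
\E|v_i-\delta\gamma_i|^4\le(1+C\delta)|v_i|^4+C\delta^2|v_i|^2+C\delta^4 .
\]
Sum over $i$, using $\sum_i|v_i|^2\le C$ and $d\delta\le C$.
\end{proof}

\begin{lem}\label{lem:D}
If $|\bu|\le R$, then $\xi=\delta^{-1}(\bu'-\bu)-\bh(\bu)$ satisfies
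\[
|\E\xi|^2\le C\big(Q(W)+\rho^2\big)\qquad\text{and}\qquad\E|\xi|^2\le C .
\]
\end{lem}

\begin{proof}
We have $\bG'=\bG-\delta(W^\top\Gamma+\Gamma^\top W)+\delta^2\Gamma^\top\Gamma$ and $W^\top\Gamma=Zg^\top+2\Lambda\bG P$. Comparing with~\eqref{eq:H}, we find
\[
\xi=H_J(Z,\bu)-\bh(\bu)+(\cE,0),
\]
where
\[
\cE=\delta\Gamma^\top\Gamma-\clr\,gg^\top
=(\delta|X|^2-\clr)\,gg^\top+2\Lambda\delta\,(gZ^\top P+PZg^\top)+4\Lambda^2\delta\,P\bG P .
\]
Given $J$, the variables $X_i^2$ are independent and bounded in $L^{\kappa/2}$, and their sum has mean $d+|\mu^J|^2$, with $|\mu^J|^2\le R$. Thus~\eqref{eq:MZ} gives
\[
\big\|\delta|X|^2-\clr\big\|_{L^{\kappa/2}}\le C\delta\sqrt d+|d\delta-\clr|\le C\rho .
\]
By~\eqref{eq:moments} and H\"older's inequality, it follows that $\|\cE\|_{L^2}\le C\rho$.

It remains to treat $H_J(Z,\bu)-\bh(\bu)$. By~\eqref{eq:Hbound}, its second moment is at most $C(1+\E|Z|^{4q})\le C$. Its mean is
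\[
\sum_jp_j\big(\E H_j(b_j+W^\top Y,\bu)-\E H_j(b_j+N_\bG,\bu)\big),
\]
which has norm at most $C\sqrt{Q(W)}$ by~\eqref{eq:Hbound} and Lemma~\ref{lem:projections}(b).
\end{proof}

\subsection{The supermartingale}
We now add the two estimates.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:maximal}}}]
Let $\E_\ell$ denote expectation given the first $\ell$ samples. On the event $\{\ell<\tau\}$, both lemmas apply at $\Theta_\ell$, and $D_{\ell+1}=D_\ell+\delta\xi$. Using $2\langle x,y\rangle\le|x|^2+|y|^2$ and $\delta\le\rho^2$, we obtain from Lemma~\ref{lem:D} that
\[
\E_\ell|D_{\ell+1}|^2=|D_\ell|^2+2\delta\langle D_\ell,\E_\ell\xi\rangle+\delta^2\E_\ell|\xi|^2
\le(1+\delta)|D_\ell|^2+C\delta\,(Q_\ell+\rho^2).
\]
Together with Lemma~\ref{lem:Q}, this shows that $V_\ell=Q_\ell+|D_\ell|^2+\rho^2$ satisfies
\[
\E_\ell V_{\ell+1}\le(1+C\delta)\,V_\ell\qquad\text{on }\{\ell<\tau\}.
\]
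Hence $U_\ell=e^{-C\delta(\ell\wedge\tau)}V_{\ell\wedge\tau}$ is a nonnegative supermartingale, with $U_0=Q_0+\rho^2$. Since $\delta\tau\le T+1$, the claim follows from the maximal inequality $\PP(\sup_\ell U_\ell\ge a)\le U_0/a$.
\end{proof}

\section{Convergence to the ballistic dynamics}\label{sec:conclusion}

What is left is the deterministic fact that approximate solutions of an ODE with uniqueness converge to its solution.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
Suppose first that the initialization is deterministic. Fix $T,R>0$ and let $\sigma_d=T\wedge\delta\tau$. At time zero, $Q_0\le\max_i|v_i|^2\,\tr\bG\to0$. By Theorem~\ref{thm:maximal}, there are numbers $\eps_d\to0$ and events $A_d$ with $\PP(A_d)\to1$ on which
\begin{equation}\label{eq:approx}
\sup_{t\le\sigma_d}\Big|\bu^d_t-\bu^d_0-\int_0^t\bh\big(\bu^d_{\delta\lfloor s/\delta\rfloor}\big)\,ds\Big|
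\le\max_{\ell\le\tau}|D_\ell|\le\eps_d .
\end{equation}
The first inequality holds because the expression inside the norm interpolates $(D_\ell)$ linearly.

Choose one path from each $A_d$. For $s<\sigma_d$, the integrand in~\eqref{eq:approx} is bounded by $\sup_{|\bu|\le R}|\bh(\bu)|$. Apply the Arzel\`a--Ascoli theorem to the integrals, stopped at $\sigma_d$. It shows that every subsequence has a further subsequence along which $\sigma_d\to\sigma$, and $\bu^d_{t\wedge\sigma_d}$ converges uniformly on $[0,T]$ to a continuous path $\bx_t$ in $\cS$. Since $\bh$ is continuous, $\bx$ solves~\eqref{eq:ode} on $[0,\sigma]$. Moreover, $\sigma_d<T$ forces $|\bu^d_{\sigma_d}|>R$. So along this subsequence,
\begin{equation}\label{eq:alternative}
\text{either}\quad\sigma_d=T\ \text{ for all large }d,\qquad\text{or}\quad|\bx_\sigma|\ge R .
\end{equation}

In particular, for all $T$ and $R$, some solution either lasts until time $T$ or reaches norm $R$. By uniqueness, these are pieces of one solution $(\bu_t)_{t<T_*}$, which is unbounded if $T_*<\infty$.

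Now take $T<T_*$ and $R>\max_{t\le T}|\bu_t|$. Uniqueness gives $\bx=\bu$ on $[0,\sigma]$, which rules out the second case in~\eqref{eq:alternative}. Thus $\bu^d\to\bu$ uniformly on $[0,T]$ along the further subsequence. The paths and the first subsequence were arbitrary, so $\sup_{t\le T}|\bu^d_t-\bu_t|\to0$ uniformly on $A_d$. This proves convergence in probability.

For a random initialization, Skorokhod's representation theorem lets us assume that the initial pairs $(\bu^d_0,\max_i|v_i|)$ converge almost surely to $(\bu_0,0)$. Draw $\Theta_0$ from its conditional law given this pair, and draw the data independently. The deterministic case applies conditionally on the initializations, and bounded convergence removes the conditioning.
\end{proof}

\begin{rem}
Under~\eqref{eq:lip}, the proof also gives a rate. Take a deterministic initialization and $T<T_*$, and let $e(t)=\sup_{s\le t}|\bu^d_s-\bu_s|$. With probability tending to one we have $\sigma_d=T$. In that case~\eqref{eq:ode}, \eqref{eq:approx} and Lemma~\ref{lem:regularity} give $e(t)\le e(0)+\max_{\ell\le\tau}|D_\ell|+C\int_0^t(e(s)+\delta)\,ds$ for $t\le T$. By Gronwall's inequality and Theorem~\ref{thm:maximal},
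\[
\sup_{t\le T}|\bu^d_t-\bu_t|=O_{\PP}\Big(|\bu^d_0-\bu_0|+\sqrt{Q_0}+\sqrt\delta+|d\delta-\clr|\Big).
\]
\end{rem}

\begin{thebibliography}{99}

\bibitem{BGJ22}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath.
High-dimensional limit theorems for SGD: Effective dynamics and critical scaling.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{BPZ23}
J.~Bruna, L.~Pillaud-Vivien, and A.~Zweig.
On single-index models beyond Gaussian data.
In \emph{Advances in Neural Information Processing Systems 36}, 2023.

\bibitem{CT97}
Y.~S. Chow and H.~Teicher.
\emph{Probability Theory: Independence, Interchangeability, Martingales}.
Springer, third edition, 1997.

\bibitem{GJ}
R.~Gheissari and A.~Jagannath.
Universality of high-dimensional scaling limits of stochastic gradient descent.
arXiv:2512.13634, 2025. Extended abstract in \emph{Conference on Learning Theory}, PMLR 336:2638, 2026.

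\bibitem{Goldt19}
S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a.
Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{Goldt22}
S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a.
The Gaussian equivalence of generative models for learning with shallow neural networks.
In \emph{Mathematical and Scientific Machine Learning}, PMLR 145, 2022.

\bibitem{Goldt20}
S.~Goldt, M.~M\'ezard, F.~Krzakala, and L.~Zdeborov\'a.
Modeling the influence of data structure on learning in neural networks: The hidden manifold model.
\emph{Physical Review X}, 10:041044, 2020.

\bibitem{SS95}
D.~Saad and S.~A. Solla.
On-line learning in soft committee machines.
\emph{Physical Review E}, 52:4225--4243, 1995.

\bibitem{WEL18}
C.~Wang, Y.~C. Eldar, and Y.~M. Lu.
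Subspace estimation from incomplete observations: A high-dimensional analysis.
arXiv:1805.06834, 2018.

\bibitem{WHL19}
C.~Wang, H.~Hu, and Y.~M. Lu.
A solvable high-dimensional model of GAN.
In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:1805.08349.

\bibitem{WML17}
C.~Wang, J.~Mattingly, and Y.~M. Lu.
Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA.
arXiv:1712.04332, 2017.

\bibitem{Young26}
R.~Young.
When does SGD learn a single neuron beyond Gaussian inputs?
arXiv:2612.11027, 2026.

\end{thebibliography}

\end{document}
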